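\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}

\title{Global Optimality of Successive Convexification for Optimal Control Problems with Keep-Out Zones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Successive Convexification (\texttt{SCvx}) with the \textit{project-and-linearize} step is regarded as a local method. We show that for a class of collision avoidance problems it computes the global optimum, in a number of successions that can be bounded in advance. The class includes integrator chains of any order with energy-type costs, and the double integrator with thrust and speed bounds. The vehicle must keep prescribed safety distances, the largest being $R$, from any number of convex bodies. Suppose that a hyperplane separates these bodies from the obstacle-free motion with margin $h$. Then, after one reflection of the initial guess, the algorithm converges to the unique global minimizer, whatever the homotopy class of the guess. All but an explicitly bounded number of successions multiply the optimality gap by at most $1-h/(2R)$, regardless of the horizon, the mesh and the number of obstacles. The same hypotheses give a lossless convexification of the state constraints. For obstacles in arbitrary position, we prove that the semidefinite relaxation needs only one extra dimension, and that \texttt{SCvx}, run with that extra dimension, solves the relaxation to any tolerance.
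\end{abstract}

\begin{keyword}
Optimal control, State constraints, Successive convexification, Lossless convexification, Global optimization, Collision avoidance
\end{keyword}

\end{frontmatter}

\section{Introduction}

An onboard trajectory planner should come with two guarantees: how good its answer is, and how long the computation takes. Convex optimization provides both, and lossless convexification extends them to certain non-convex control constraints, see \cite{lcvx}. Keep-out zones are harder. Each obstacle can be passed in several ways, and even the shortest path problem among polyhedra in $\R^3$ is NP-hard, see \cite{canny}.

The usual remedy is to solve a sequence of convex problems. \cite{mao17} introduced the \textit{project-and-linearize} version of \texttt{SCvx}, which replaces each convex keep-out zone by a supporting half-space and needs no trust region. They proved that every limit point is optimal for its own convexified problem, and observed convergence after a few successions. The convex feasible set algorithm of \cite{cfs} is closely related. Later work treats non-smooth zones, see \cite{fast}, and more general dynamics and constraints, see \cite{mao18} and \cite{elango}. Local rates are studied by \cite{messerer}. These analyses concern stationary points or local minimizers. They do not bound the difference between the cost obtained and the best possible cost.

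Global information has come from Lagrangian and semidefinite relaxations. Exactness results for quadratic programs typically restrict the signs of the data or the number of constraints, see \cite{burer} and \cite{wang}. For spherical obstacles, \cite{tinysdp} solve a semidefinite relaxation on embedded hardware. \cite{graesdal} show that such a relaxation amounts to planning in a space of higher dimension, so that it is exact precisely when extra dimensions do not help. They report that their experiments never needed more than one extra dimension. The work closest to ours is \cite{kamm}, who characterize the optimal motion of two robots, that is, of one point avoiding one ball, under an acceleration cost. They certify global optimality through a scalar Green kernel, using contact points in a hemisphere and a free motion in the corresponding half-space. Our second hypothesis is a many-obstacle condition of the same kind.

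In this paper we prove that \textit{project-and-linearize} is itself a global method under such a condition. The main step is an inequality that holds at every succession, not only at a stationary point. It uses the multipliers of the convex subproblem to bound the cost from below by a sum of independent problems, each concerning one point and one ball. An elementary estimate for one point then carries over to the whole trajectory with the same constant. Our contributions are:
\begin{itemize}
\item Convergence of \texttt{SCvx} to the unique global minimizer, with an explicit bound on the number of successions and without any constraint qualification (Theorem~\ref{thm:main}). The asymptotic rate is sharp up to a constant factor.
\item A lossless convexification for any number of keep-out zones, in the presence of thrust and speed bounds (Theorem~\ref{thm:exact}).
\item For obstacles in arbitrary position, a proof that one extra dimension suffices, and a lifted \texttt{SCvx} algorithm that solves the relaxation (Theorems~\ref{thm:exact} and~\ref{thm:lift}).
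\end{itemize}

\section{Successive Convexification with Folding}

\subsection{Problem Formulation}

Consider a vehicle in $\R^d$ whose Cartesian axes all obey the same linear dynamics. Eliminating the dynamics and the boundary conditions leaves $N$ free parameters per axis, which form the rows of a matrix $y\in\R^{d\times N}$. The constrained positions $p_j$, and the controls and velocities $w_l$, then have the form
\begin{equation*}
p_j(y)=p_j^0+ya_j,\qquad w_l(y)=w_l^0+yb_l,
\end{equation*}
where $a_j,b_l\in\R^N$, $j=1,\dots,M$ and $l=1,\dots,L$. We assume $a_j\neq0$, since otherwise $p_j$ does not depend on $y$. The problem is
\begin{equation}\label{eq:prob}
\begin{aligned}
\min_y\quad & J(y):=\sum_l\phi_l\big(\|w_l(y)\|^2\big)\\
\text{s.t.}\quad & \|w_l(y)\|\le\beta_l,\quad l=1,\dots,L,\\
& \dist(p_j(y),C_j)\ge r_j,\quad j=1,\dots,M.
\end{aligned}
\end{equation}
Here $\beta_l\in(0,\infty]$, and we say that \emph{there are no bounds} if every $\beta_l$ is infinite. The \emph{core} $C_j$ is a nonempty closed convex set, $r_j>0$, and $R=\max_jr_j$. A point core gives a spherical keep-out zone, a line gives a cylinder, and a polyhedron gives a polyhedral obstacle with a safety distance. Each index $j$ stands for one time and one obstacle, so the zones may move and overlap. We write $F$ for the feasible set.

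Each $\phi_l$ is convex, nondecreasing and continuously differentiable on $[0,\infty)$. For a weight $\omega\in\R^L$ with $\omega\ge0$, put
\begin{equation*}
Q_\omega=\sum_l\omega_lb_lb_l^T,\qquad \|y\|_\omega^2=\tr(yQ_\omega y^T).
\end{equation*}
We call $\omega$ \emph{admissible} if $Q_\omega\succ0$. We assume that the weight $\alpha_l=2\phi_l'(0)$ is admissible, as it is for the minimum energy problem. The function $J-\frac12\|\cdot\|_\alpha^2$ is convex, so $J$ is strongly convex.

For admissible $\omega$, the \emph{nominal trajectory} $y_\omega$ is the unconstrained minimizer of $\sum_l\omega_l\|w_l(y)\|^2$. We use two hypotheses.

\begin{hypo}[\textbf{Positive response}]\label{hyp:pos}
For all $j,k$ and all admissible $\omega$,
\begin{equation*}
G^\omega_{jk}:=a_j^TQ_\omega^{-1}a_k\ge0 .
\end{equation*}
\end{hypo}

\begin{hypo}[\textbf{One-sidedness}]\label{hyp:side}
There are a unit vector $e$ and a margin $h\ge0$ such that
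\begin{equation*}
e^T\big(p_j(y_\omega)-c\big)\ge h
\end{equation*}
for all $j$, all $c\in C_j$ and all admissible $\omega$.
\end{hypo}

Hypothesis~\ref{hyp:pos} is a property of the vehicle: pushing a nominal trajectory sideways at one time moves it the same way at all times. Hypothesis~\ref{hyp:side} involves only the cores, so the nominal trajectories may run deep into the keep-out zones. Section~\ref{sec:ex} proves the first hypothesis for integrator chains and gives a geometric test for the second.

We call $e^Tx$ the \emph{height} of a point $x$. Under Hypothesis~\ref{hyp:side}, we translate each pair $(p_j^0,C_j)$ along $e$ so that $\sup_{c\in C_j}e^Tc=0$. Then
\begin{equation}\label{eq:norm}
e^Tc\le0\quad(c\in C_j),\qquad e^Tp_j(y_\omega)\ge h .
\end{equation}
Under Hypothesis~\ref{hyp:pos}, all heights can be raised at once, because
\begin{equation}\label{eq:up}
a_j^T\Big(Q_\alpha^{-1}\sum_ka_k\Big)\ge G^\alpha_{jj}>0\quad\text{for all }j .
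\end{equation}

\subsection{Folding and Lossless Convexification}

We begin with a form of the classical test of \cite{schur}.

\begin{lem}[\textbf{Schur test}]\label{lem:schur}
Let Hypothesis~\ref{hyp:pos} hold, let $\omega$ be admissible, and let $f\in\R^M$ with $f\ge0$. Put $q_j=\sum_kG^\omega_{jk}f_k$. Then $q_j>0$ whenever $f_j>0$, and
\begin{equation}\label{eq:schur}
\sum_{j:f_j>0}\frac{f_j}{q_j}\,a_ja_j^T\preceq Q_\omega .
\end{equation}
\end{lem}

\begin{pf}
We have $q_j\ge G^\omega_{jj}f_j$, which gives the first claim. The sums below run over the indices with $f_j>0$. Given $v\in\R^N$, put
\begin{equation*}
\zeta_j=\frac{a_j^Tv}{q_j},\quad x=Q_\omega^{-1}\sum_jf_j\zeta_ja_j,\quad S=\sum_jf_jq_j\zeta_j^2 .
\end{equation*}
Then $v^TQ_\omega x=S$. Since $G^\omega_{jk}\ge0$ and $2\zeta_j\zeta_k\le\zeta_j^2+\zeta_k^2$,
\begin{equation*}
x^TQ_\omega x=\sum_{j,k}G^\omega_{jk}f_jf_k\zeta_j\zeta_k\le S .
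\end{equation*}
Hence $0\le(v-x)^TQ_\omega(v-x)\le v^TQ_\omega v-S$, which is \eqref{eq:schur}. \qed
\end{pf}

Reflecting part of a trajectory in a plane creates kinks, which a double integrator cannot follow. The next theorem shows that some true trajectory is at least as high as the reflected one, and uses no more thrust or speed at any time step. It also absorbs any motion in extra dimensions, described by a Gram matrix $W$. For $W=0$ and a single energy functional, the idea goes back to \cite{aronszajn}. A related hemisphere principle for harmonic maps is due to \cite{sandier}.

\begin{thm}[\textbf{Folding}]\label{thm:fold}
Let Hypothesis~\ref{hyp:pos} hold, and let $e^Tp_j(y_\omega)\ge h\ge0$ for all $j$ and all admissible $\omega$. Given $y$ and an $N\times N$ matrix $W\succeq0$, put
\begin{equation*}
\eta_j=e^Tp_j(y),\qquad \sigma_j=\big(\eta_j^2+a_j^TWa_j\big)^{1/2}.
\end{equation*}
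Then there is $x\in\R^N$ such that $\tilde y=y+ex^T$ satisfies
\begin{align}
e^Tp_j(\tilde y)&\ge\max\{h,\sigma_j\}&&\text{for all }j,\label{eq:fold1}\\
\|w_l(\tilde y)\|^2&\le\|w_l(y)\|^2+b_l^TWb_l&&\text{for all }l.\label{eq:fold2}
\end{align}
\end{thm}

\begin{pf}
\emph{Step 1: one weight.} Fix an admissible $\omega$. Let $x$ minimize $\frac12\sum_l\omega_l\|w_l(y+ex^T)\|^2$ subject to $\eta_j+a_j^Tx\ge\sigma_j$ for all $j$. This quadratic program is feasible by \eqref{eq:up}. Its multipliers $f_j\ge0$ satisfy
\begin{equation*}
e^T(\tilde y-y_\omega)Q_\omega=\sum_jf_ja_j^T .
\end{equation*}
With $q_j$ as in Lemma~\ref{lem:schur}, it follows that
\begin{equation*}
e^Tp_j(\tilde y)=e^Tp_j(y_\omega)+q_j\ge h+q_j .
\end{equation*}
Thus \eqref{eq:fold1} holds. If $f_j>0$, then $a_j^Tx=\sigma_j-\eta_j$ and $0<q_j\le\sigma_j$. Expanding about $\tilde y$ and using \eqref{eq:schur}, we get
\begin{align*}
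&\sum_l\omega_l\big(\|w_l(y)\|^2+b_l^TWb_l-\|w_l(\tilde y)\|^2\big)\\
&\quad=-2\sum_jf_ja_j^Tx+\tr\big(Q_\omega(xx^T+W)\big)\\
&\quad\ge\sum_{j:f_j>0}f_j\Big[2(\eta_j-\sigma_j)+\frac{(\sigma_j-\eta_j)^2+a_j^TWa_j}{\sigma_j}\Big].
\end{align*}
Each bracket is zero, because $a_j^TWa_j=\sigma_j^2-\eta_j^2$. So \eqref{eq:fold2} holds after summation with the weights $\omega_l$.

\emph{Step 2: all weights.} Let $\mathcal S$ be the set of $\zeta\in\R^L$ such that some $\tilde y=y+ex^T$ satisfies \eqref{eq:fold1} and $\|w_l(\tilde y)\|^2\le\zeta_l$ for all $l$. This set is nonempty and convex, and increasing a coordinate does not leave it. It is closed because $\sum_l\|w_l\|^2$ is coercive.

Let $\zeta^*$ be the vector of right-hand sides in \eqref{eq:fold2}. If $\zeta^*\notin\mathcal S$, strict separation gives $\omega\ge0$ with $\omega^T\zeta^*<\inf_{\zeta\in\mathcal S}\omega^T\zeta$. Since $\mathcal S$ lies in the nonnegative orthant, the inequality survives when a small positive number is added to every $\omega_l$. The new weight is admissible, and this contradicts Step 1. \qed
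\end{pf}

The semidefinite relaxation of \eqref{eq:prob} is
\begin{equation}\label{eq:sdp}
\begin{aligned}
\min_{y,\;W\succeq0}\quad & \sum_l\phi_l\big(\|w_l(y)\|^2+b_l^TWb_l\big)\\
\text{s.t.}\quad & \|w_l(y)\|^2+b_l^TWb_l\le\beta_l^2,\\
& \|p_j(y)-c\|^2+a_j^TWa_j\ge r_j^2\quad(c\in C_j).
\end{aligned}
\end{equation}
Setting $W=0$ gives back \eqref{eq:prob}. In the variables $y$ and $Z=y^Ty+W$, the two left-hand sides are affine, and $Z\succeq y^Ty$ is a convex constraint. So \eqref{eq:sdp} is a convex program.

\begin{thm}[\textbf{Exactness}]\label{thm:exact}
Let Hypothesis~\ref{hyp:pos} hold, and let $(y,W)$ be feasible for \eqref{eq:sdp}.
\begin{enumerate}
\item[(a)] There is $x$, with $a_j^Tx\ge0$ for all $j$, such that $(y,xx^T)$ is feasible for \eqref{eq:sdp} and has no greater cost.
\item[(b)] If Hypothesis~\ref{hyp:side} also holds, then some $\tilde y\in F$ has no greater cost. Hence \eqref{eq:prob} is feasible exactly when \eqref{eq:sdp} is, and their optimal values are equal.
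\end{enumerate}
\end{thm}

\begin{pf}
(a) Apply Theorem~\ref{thm:fold} to the zero trajectory of a single axis with $p_j^0=w_l^0=0$ and $h=0$. It gives $x$ with $a_j^Tx\ge(a_j^TWa_j)^{1/2}$ and $(b_l^Tx)^2\le b_l^TWb_l$, as required.

(b) Take $\tilde y$ from Theorem~\ref{thm:fold}. By \eqref{eq:fold2}, it satisfies the bounds and has no greater cost. Let $c\in C_j$, and put $\chi=-e^Tc\ge0$. Then
\begin{equation*}
\big(e^Tp_j(\tilde y)+\chi\big)^2\ge(\sigma_j+\chi)^2\ge(\eta_j+\chi)^2+a_j^TWa_j .
\end{equation*}
The components orthogonal to $e$ are unchanged, so $\|p_j(\tilde y)-c\|\ge r_j$. \qed
\end{pf}

The rank of $W$ is the number of extra dimensions in the sense of \cite{graesdal}. Part (a) thus proves, for our model with sampled constraints, the behavior that they observed for polynomial curves.

\subsection{The Algorithm}

Let $\hat p_j\notin C_j$ be reference points. Let $c_j$ be the projection of $\hat p_j$ onto $C_j$, and put $n_j=(\hat p_j-c_j)/\|\hat p_j-c_j\|$. The convex subproblem is
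\begin{equation}\label{eq:sub}
\begin{aligned}
\min_y\quad & J(y)\\
\text{s.t.}\quad & \|w_l(y)\|\le\beta_l,\qquad n_j^T\big(p_j(y)-c_j\big)\ge r_j .
\end{aligned}
\end{equation}
Its feasible set is contained in $F$, because $n_j^T(c-c_j)\le0$ on $C_j$.

If $\hat p_j=p_j(z)$ for some $z\in F$, then $z$ is feasible for \eqref{eq:sub}, and $c_j+r_jn_j$ is the projection of $p_j(z)$ onto the keep-out zone. In this case \eqref{eq:sub} is the subproblem of \cite{mao17}, and we call its solution the \emph{successor} of $z$. Algorithm~\ref{alg} differs from theirs only in the first reference points.

\begin{algorithm}
\caption{\texttt{SCvx} with Folding}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input} A guess $z^{(0)}$, and $e$, $h>0$ as in \eqref{eq:norm}.
\State \textbf{fold} Obtain $\hat p_j$ from $p_j(z^{(0)})$ by changing its height $\eta_j$ to $\max\{h,|\eta_j|\}$.
\For{$k=1,2,\dots$}
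\State Compute $c_j$ and $n_j$ from $\hat p_j$.
\State Solve \eqref{eq:sub} for $z^{(k)}$, and set $\hat p_j\leftarrow p_j(z^{(k)})$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lem}[\textbf{First succession}]\label{lem:first}
Let Hypotheses~\ref{hyp:pos} and~\ref{hyp:side} hold with $h>0$. If $z^{(0)}\in F$, then the first subproblem is feasible and $J(z^{(1)})\le J(z^{(0)})$. If there are no bounds, it is feasible for every $z^{(0)}$.
\end{lem}

\begin{pf}
We have $e^Tn_j>0$, since $\hat p_j$ has height at least $h$ and $c_j$ has height at most $0$. The second claim now follows from \eqref{eq:up}.

Let $z^{(0)}\in F$. Folding does not decrease the distance to any point of nonpositive height, so $n_j^T(\hat p_j-c_j)\ge r_j$. Apply Theorem~\ref{thm:fold} to $z^{(0)}$ with $W=0$. Each $p_j(\tilde y)-\hat p_j$ is a nonnegative multiple of $e$. Hence $\tilde y$ is feasible for \eqref{eq:sub}, and $J(\tilde y)\le J(z^{(0)})$. \qed
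\end{pf}

\section{Convergence Analysis}

Up to and including Theorem~\ref{thm:main}, we assume Hypotheses~\ref{hyp:pos} and~\ref{hyp:side} with $0<h\le R$. A margin larger than $R$ can be replaced by $R$. We call a trajectory \emph{high} if all its positions $p_j$ have height at least $h$.

Bounds will be handled by the penalized cost
\begin{equation*}
J_\Lambda(y)=J(y)+\Lambda\sum_{l:\beta_l<\infty}\big(\|w_l(y)\|^2-\beta_l^2\big)_+^2 .
\end{equation*}
It has the same form as $J$, has the same weight $\alpha$, and equals $J$ on $F$. Suppose that \eqref{eq:sub} has the solution $z^+$, and let $z_\Lambda^+$ minimize $J_\Lambda$ over the half-spaces alone. Then $J_\Lambda(z_\Lambda^+)\le J(z^+)$. So the points $z_\Lambda^+$ are bounded, and each of their limit points as $\Lambda\to\infty$ solves \eqref{eq:sub}. By uniqueness,
\begin{equation}\label{eq:pen}
z_\Lambda^+\to z^+,\qquad J_\Lambda(z_\Lambda^+)\to J(z^+).
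\end{equation}
We therefore need multipliers only for linear constraints, and these always exist.

The following lemma reduces the trajectory problem to problems about single points.

\begin{lem}[\textbf{Decoupling}]\label{lem:dec}
Suppose that there are no bounds and that $e^Tn_j>0$ for all $j$. Let $z^+$ solve \eqref{eq:sub} with multipliers $\lambda_j\ge0$, and let $\mathcal A=\{j:\lambda_j>0\}$. Then $z^+$ is high. Moreover, there are a weight $\omega\ge\alpha$ and numbers $m_j>0$, $j\in\mathcal A$, such that the points
\begin{equation*}
o_j=p_j(z^+)-m_jn_j
\end{equation*}
have height at least $h$, and such that for every $y$, with $\delta_j=p_j(y)-p_j(z^+)$,
\begin{gather}
J(y)\ge J(z^+)+\sum_{j\in\mathcal A}\lambda_jn_j^T\delta_j+\tfrac12\|y-z^+\|_\omega^2,\label{eq:dec1}\\
\|y-z^+\|_\omega^2\ge\sum_{j\in\mathcal A}\frac{\lambda_j}{m_j}\|\delta_j\|^2 .\label{eq:dec2}
\end{gather}
Consequently,
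\begin{equation}\label{eq:dec3}
J(y)\ge J(z^+)+\sum_{j\in\mathcal A}\frac{\lambda_j}{2m_j}\big(\|p_j(y)-o_j\|^2-m_j^2\big).
\end{equation}
\end{lem}

\begin{pf}
Put $\omega_l=2\phi_l'(\|w_l(z^+)\|^2)\ge\alpha_l$. Stationarity reads
\begin{equation}\label{eq:kkt}
(z^+-y_\omega)Q_\omega=\sum_l\omega_lw_l(z^+)b_l^T=\sum_j\lambda_jn_ja_j^T .
\end{equation}
By the convexity of $\phi_l$,
\begin{equation*}
J(y)-J(z^+)\ge\tfrac12\sum_l\omega_l\big(\|w_l(y)\|^2-\|w_l(z^+)\|^2\big).
\end{equation*}
Expanding the right side about $z^+$ and using \eqref{eq:kkt} gives \eqref{eq:dec1}.

Apply Lemma~\ref{lem:schur} with $f_j=\lambda_je^Tn_j$. Multiplying \eqref{eq:kkt} by $e^T$ on the left and by $Q_\omega^{-1}a_j$ on the right gives
\begin{equation*}
e^Tp_j(z^+)=e^Tp_j(y_\omega)+q_j\ge h ,
\end{equation*}
so $z^+$ is high. For $j\in\mathcal A$, set $m_j=q_j/e^Tn_j$. Then $e^To_j=e^Tp_j(y_\omega)\ge h$ and $f_j/q_j=\lambda_j/m_j$. Applying \eqref{eq:schur} to each row of $y-z^+$ gives \eqref{eq:dec2}. Finally, \eqref{eq:dec3} follows by completing the square, since $\delta_j+m_jn_j=p_j(y)-o_j$. \qed
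\end{pf}

Each term of \eqref{eq:dec3} describes one point that is pulled toward an anchor $o_j$. The anchor lies above the core, and this makes the one-point problem easy.

\begin{lem}[\textbf{One point and one ball}]\label{lem:one}
Let $n$ be a unit vector, let $0<r\le R$, and let $\rho\ge r$ satisfy $\rho\,e^Tn\ge h$. Let $o=(r-m)n+\xi$, where $m>0$, $\xi\perp n$ and $e^To\ge h$. Then for every $x$ with $\|x\|\ge r$,
\begin{equation*}
m^2-\|x-o\|^2\le
\begin{cases}
(2R/h-1)\,\|\xi\|^2&\text{if }m\le r,\\
(\rho/h)^2\,\|\xi\|^2&\text{if }m>r.
\end{cases}
\end{equation*}
In the second case, $\|\xi\|>h$.
\end{lem}

\begin{pf}
Put $a=r-m$, so that $\|o\|^2=a^2+\|\xi\|^2$. Suppose first that $a\ge0$. If $\|o\|\ge r$, then
\begin{equation*}
m^2=(r-a)^2\le r^2-a^2\le\|\xi\|^2,
\end{equation*}
which suffices because $2R/h-1\ge1$. If $\|o\|<r$, then $\|x-o\|\ge r-\|o\|$, and
\begin{align*}
m^2-(r-\|o\|)^2&=(\|o\|-a)(2r-a-\|o\|)\\
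&=\Big(\frac{2r}{\|o\|+a}-1\Big)\|\xi\|^2 .
\end{align*}
The claim follows from $\|o\|\ge e^To\ge h$.

Suppose now that $a<0$. Then
\begin{equation*}
\|\xi\|\ge e^T\xi=e^To+|a|\,e^Tn\ge\frac h\rho(\rho+|a|)\ge\frac h\rho\,m .
\end{equation*}
This gives both $m^2\le(\rho/h)^2\|\xi\|^2$ and $\|\xi\|>h$. \qed
\end{pf}

We can now bound the global optimality gap by the progress of one succession.

\begin{lem}[\textbf{Gap inequality}]\label{lem:gap}
Let $z\in F$ be high, with successor $z^+$. Put
\begin{equation*}
s=\max_j\|p_j(z^+)-p_j(z)\|,\quad D=\max_j\dist(p_j(z),C_j).
\end{equation*}
Then for every $y\in F$,
\begin{equation}\label{eq:gap}
J(z^+)-J(y)\le\Gamma\,\big(J(z)-J(z^+)\big),
\end{equation}
where $\Gamma=(\min\{D,R+s\}/h)^2$. If $s<h$, then \eqref{eq:gap} holds with $\Gamma=2R/h-1$.
\end{lem}

\begin{pf}
Suppose first that there are no bounds. Since $z$ is high, $e^Tn_j>0$, and Lemma~\ref{lem:dec} applies. For $j\in\mathcal A$ the half-space constraint is active, so for some $\xi_j\perp n_j$ and $\rho_j\ge r_j$,
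\begin{gather*}
p_j(z)-c_j=\rho_jn_j,\qquad p_j(z^+)-c_j=r_jn_j+\xi_j,\\
o_j-c_j=(r_j-m_j)n_j+\xi_j .
\end{gather*}
Therefore
\begin{equation*}
\|p_j(z)-o_j\|^2=(\rho_j-r_j+m_j)^2+\|\xi_j\|^2\ge m_j^2+\|\xi_j\|^2,
\end{equation*}
and \eqref{eq:dec3}, applied to $z$, gives
\begin{equation}\label{eq:progress}
J(z)-J(z^+)\ge\sum_{j\in\mathcal A}\frac{\lambda_j}{2m_j}\|\xi_j\|^2 .
\end{equation}

Now apply Lemma~\ref{lem:one} with $o=o_j-c_j$ and $x=p_j(y)-c_j$. Its assumptions hold because $e^Tc_j\le0$, $z$ is high and $y\in F$. Since $(\rho_j-r_j)^2+\|\xi_j\|^2\le s^2$, we have $\rho_j\le\min\{D,R+s\}$, and the second case of the lemma cannot occur if $s<h$. Also $2R/h-1\le(R/h)^2$ and $R\le D$. Hence, for either choice of $\Gamma$,
\begin{equation*}
m_j^2-\|p_j(y)-o_j\|^2\le\Gamma\|\xi_j\|^2 .
\end{equation*}
Inserting this into \eqref{eq:dec3} and using \eqref{eq:progress} proves \eqref{eq:gap}.

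If there are bounds, apply the case just proved to $J_\Lambda$, which equals $J$ at $z$ and at $y$. Then let $\Lambda\to\infty$ and use \eqref{eq:pen}. \qed
\end{pf}

\begin{lem}[\textbf{Quadratic growth}]\label{lem:growth}
If $F\neq\emptyset$, there is $y^*\in F$ such that
\begin{equation}\label{eq:growth}
J(y)\ge J(y^*)+\frac h{2R}\|y-y^*\|_\alpha^2\quad\text{for all }y\in F .
\end{equation}
\end{lem}

\begin{pf}
Suppose first that there are no bounds. A minimizer exists by coercivity. Starting Algorithm~\ref{alg} from it gives a high minimizer $y^*=z^{(1)}$, by Lemmas~\ref{lem:first} and~\ref{lem:dec}. By strict convexity, $y^*$ is its own successor.

Apply Lemma~\ref{lem:dec} to this succession. For $j\in\mathcal A$ we have $p_j(y^*)-c_j=r_jn_j$, and so $(r_j-m_j)e^Tn_j\ge h$. Thus $m_j\le r_j-h\le(1-h/R)r_j$. Use \eqref{eq:dec2} on the fraction $1-h/R$ of the last term of \eqref{eq:dec1}. This gives
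\begin{align*}
J(y)-J(y^*)\ge{}&\sum_{j\in\mathcal A}\frac{\lambda_j}{2r_j}\big(\|p_j(y)-c_j\|^2-r_j^2\big)\\
&+\frac h{2R}\|y-y^*\|_\omega^2 .
\end{align*}
The sum is nonnegative for $y\in F$, and $\omega\ge\alpha$. So \eqref{eq:growth} holds.

If there are bounds, this argument gives collision-free trajectories $y_\Lambda^*$ such that
\begin{equation*}
J(y)\ge J_\Lambda(y_\Lambda^*)+\frac h{2R}\|y-y_\Lambda^*\|_\alpha^2\quad\text{for all }y\in F .
\end{equation*}
These trajectories are bounded, and their violation of the bounds tends to zero as $\Lambda\to\infty$. Any limit point lies in $F$ and satisfies \eqref{eq:growth}. \qed
\end{pf}

We are ready for the main result. Put $\gamma=\max_jG^\alpha_{jj}$ and $\ln_+=\max\{\ln,0\}$.

\begin{thm}[\textbf{Global optimality}]\label{thm:main}
Let Hypotheses~\ref{hyp:pos} and~\ref{hyp:side} hold with $0<h\le R$. Let $z^{(0)}$ be any feasible trajectory, or any trajectory at all if there are no bounds. Then \eqref{eq:prob} has a unique global minimizer $y^*$, and the iterates $z^{(k)}$, $k\ge1$, of Algorithm~\ref{alg} are feasible and converge to $y^*$. The gaps $\Delta_k=J(z^{(k)})-J(y^*)$ have the following properties.
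\begin{enumerate}
\item[(a)] For every $k\ge1$, with $D_k=\max_j\dist(p_j(z^{(k)}),C_j)$,
\begin{equation*}
\Delta_{k+1}\le\frac{D_k^2}{D_k^2+h^2}\,\Delta_k .
\end{equation*}
\item[(b)] Put $\ell=\sqrt{2\gamma\Delta_1}$. For all but at most
\begin{equation*}
K_0=1+\frac{5\ell}h+\frac{10R^2}{h^2}\ln_+\frac\ell h
\end{equation*}
values of $k\ge1$,
\begin{equation*}
\Delta_{k+1}\le\Big(1-\frac h{2R}\Big)\Delta_k .
\end{equation*}
\item[(c)] For every $k\ge1$, $\|z^{(k)}-y^*\|_\alpha^2\le(2R/h)\Delta_k$.
\end{enumerate}
In particular, for $0<\epsilon<1$ we have $\Delta_k\le\epsilon\Delta_1$ as soon as
\begin{equation*}
k\ge1+K_0+\frac{2R}h\ln\frac1\epsilon .
\end{equation*}
\end{thm}

\begin{pf}
By Lemma~\ref{lem:first}, the iterates are well defined and lie in $F$. By Lemma~\ref{lem:dec}, \eqref{eq:pen} and induction, they are high. Lemma~\ref{lem:growth} gives uniqueness and (c). Taking $y=y^*$ in \eqref{eq:gap} gives
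\begin{equation*}
\Delta_{k+1}\le\frac\Gamma{1+\Gamma}\,\Delta_k .
\end{equation*}
This proves (a). It also proves the inequality in (b) whenever the step $s_k$ from $z^{(k)}$ to $z^{(k+1)}$, measured as in Lemma~\ref{lem:gap}, is less than $h$.

It remains to count the successions with $s_k\ge h$. Put $E_k=2\gamma\Delta_k$ and $B_k=E_k-E_{k+1}$, so that $E_1=\ell^2$. Strong convexity and the Cauchy--Schwarz inequality give
\begin{equation*}
B_k\ge\gamma\|z^{(k+1)}-z^{(k)}\|_\alpha^2\ge s_k^2 .
\end{equation*}
Hence these successions have $B_k\ge h^2$. By \eqref{eq:gap},
\begin{equation}\label{eq:count}
h^2E_{k+1}\le\big(R+\sqrt{B_k}\big)^2B_k .
\end{equation}

Case 1: $B_k>R^2$. Then \eqref{eq:count} gives $h\sqrt{E_{k+1}}\le2B_k$, and so
\begin{equation*}
\big(\sqrt{E_{k+1}}+h/5\big)^2\le E_{k+1}+\tfrac45B_k+\tfrac1{25}B_k\le E_k .
\end{equation*}
This case therefore occurs at most $5\ell/h$ times.

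Case 2: $h^2\le B_k\le R^2$. Then \eqref{eq:count} gives $h^2E_{k+1}\le4R^2B_k$, and so
\begin{equation*}
E_{k+1}\le\Big(1-\frac{h^2}{5R^2}\Big)E_k .
\end{equation*}
This case requires $E_k\ge h^2$. It therefore occurs at most $1+(5R^2/h^2)\ln_+(\ell^2/h^2)$ times.

Adding the two counts proves (b). Convergence and the last claim follow from (b), (c) and the monotonicity of $\Delta_k$. \qed
\end{pf}

\subsubsection{Remark.} The factors in (a) and (b) depend only on lengths in the workspace. They do not depend on the mesh, the order of the dynamics, the bounds or the number of obstacles. Lemma~\ref{lem:gap} also turns the stopping test of \cite{mao17} into a certificate. If a succession moves every position by less than $h$ and lowers the cost by at most $\epsilon$, then its cost is within $2R\epsilon/h$ of the global optimum.

\subsubsection{Remark.} If every $\phi_l$ is linear and there are no bounds, both hypotheses are needed only for $\omega=\alpha$. No other weight occurs in Lemma~\ref{lem:dec}, and Step 1 in the proof of Theorem~\ref{thm:fold} already compares the costs. Hypothesis~\ref{hyp:side} is then a condition on the obstacle-free optimal trajectory alone.

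We now drop Hypothesis~\ref{hyp:side}. Fix $0<h<\min_jr_j$, and give the vehicle an extra axis with parameters $x\in\R^N$. The \emph{lifted problem} is \eqref{eq:prob} in $\R^{d+1}$, with $p_j$, $w_l$ and $C_j$ replaced by
\begin{equation*}
\big(p_j(y),\,h+a_j^Tx\big),\qquad\big(w_l(y),\,b_l^Tx\big),\qquad C_j\times\{0\}.
\end{equation*}
Every $y\in F$ gives a feasible point $(y,0)$. Let $V(h)$ be the optimal value of \eqref{eq:sdp} with the radii reduced to $r_j-h$, so that $V(0)$ is the value of \eqref{eq:sdp} itself.

\begin{thm}[\textbf{Arbitrary obstacles}]\label{thm:lift}
Let Hypothesis~\ref{hyp:pos} hold, and let \eqref{eq:sdp} be feasible. Then Theorem~\ref{thm:main} applies to the lifted problem. Its optimal value $\hat J_h$ satisfies
\begin{equation*}
V(h)\le\hat J_h\le V(0)\le\inf_FJ .
\end{equation*}
Its minimizers $(y_h,x_h)$ stay bounded as $h\to0$, and for each limit point $(y,x)$ the pair $(y,xx^T)$ solves \eqref{eq:sdp}. In particular, if all solutions of \eqref{eq:sdp} have $W=0$, then every limit point of $y_h$ is a global minimizer of \eqref{eq:prob}.
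\end{thm}

\begin{pf}
Every lifted nominal trajectory has $x=0$. So Hypothesis~\ref{hyp:side} holds with margin $h$ along the new axis. The point $(y,x)$ from Theorem~\ref{thm:exact}(a) is feasible for the lifted problem, because $a_j^Tx\ge0$. Hence $\hat J_h\le V(0)$.

Conversely, let $(y,x)$ be feasible for the lifted problem. By the triangle inequality, $(y,xx^T)$ is feasible for \eqref{eq:sdp} with radii $r_j-h$, and it has the same cost. Hence $V(h)\le\hat J_h$.

The minimizers are bounded by coercivity. A limit point gives a feasible pair for \eqref{eq:sdp} with cost at most $V(0)$. \qed
\end{pf}

\section{Examples}\label{sec:ex}

\subsection{Integrator Chains}

Let $\kappa\ge2$, and let $t_0<\dots<t_T$ be any mesh with $T>\kappa$. Consider
\begin{equation}\label{eq:chain}
p^{(\kappa)}(t)=u_i+g,\qquad t_i<t<t_{i+1},
\end{equation}
where $g$ is constant and $p,\dots,p^{(\kappa-1)}$ are prescribed at both ends. The $w_l$ are the controls $u_i$ and the values $p^{(\kappa-1)}(t_i)$. The constrained positions are $p_j=p(\tau_j)$, at times that need not be mesh points. For $\kappa=2$, these are the multi-rotor dynamics of \cite{mao17}, with their thrust and speed bounds. The orders $\kappa=3$ and $\kappa=4$ cover minimum jerk and minimum snap.

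Let $\mathcal V$ be the span of $g$ and of the prescribed boundary derivatives of orders $1$ to $\kappa-1$. Let $\mathcal P$ be the sum of $\mathcal V$ and the segment from $p(t_0)$ to $p(t_T)$. The next proof uses the variation-diminishing technique, see \cite{karlin}.

\begin{thm}[\textbf{Integrator chains}]\label{thm:chain}
System \eqref{eq:chain} satisfies Hypothesis~\ref{hyp:pos}. It satisfies Hypothesis~\ref{hyp:side} if $e^T(x-c)\ge h$ for all $x\in\mathcal P$ and all $c\in\bigcup_jC_j$. In particular, if $\mathcal P$ has positive distance from the convex hull of the cores, then that distance is a valid margin.
\end{thm}

\begin{pf}
By continuity we may assume that all weights are positive. Consider one axis. The function $v=p^{(\kappa-1)}$ is continuous and piecewise linear, and in both cases below it vanishes at the two ends. Identify it with the vector of its interior nodal values. The weighted energy is then $v^TAv$, where $A$ is tridiagonal and positive definite, with negative entries next to the diagonal. The remaining terminal conditions fix the integrals of $v$ against the polynomials of degree at most $\kappa-2$.

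Let $H_i$ be the hat function at $t_i$. We claim that if $(Av)_i=\int\psi H_i$ for all $i$, with $\psi$ piecewise continuous, then $v$ has no more sign changes than $\psi$.

To see this, let $v^I$ be the restriction of $v$ to a maximal run $I$ of consecutive entries of one strict sign. Then $(v^I)^TAv\ge(v^I)^TAv^I>0$. So $(Av)_i$ has that sign for some $i\in I$, and $Av$ has at least as many sign changes as $v$. Next let $\Psi''=\psi$. The integral $\int\psi H_i$ is the mean slope of $\Psi$ on $[t_i,t_{i+1}]$ minus its mean slope on $[t_{i-1},t_i]$. By the mean value theorem, there are points $\bar t_i\in(t_i,t_{i+1})$ with
\begin{equation*}
(Av)_i=\int_{\bar t_{i-1}}^{\bar t_i}\psi .
\end{equation*}
These intervals are consecutive, which proves the claim.

We also use Rolle's theorem in two forms. Differentiation removes at most one sign change. If a nonzero function vanishes at both ends, differentiation adds at least one.

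Now $G^\omega_{jk}=p(\tau_j)$, where $p$ minimizes $\frac12v^TAv-p(\tau_k)$ with zero boundary data. Its stationarity condition has the above form, with
\begin{equation*}
\psi(t)=\frac{(\tau_k-t)_+^{\kappa-2}}{(\kappa-2)!}-\pi(t),
\end{equation*}
where $\pi$ is a polynomial of degree at most $\kappa-2$. The derivative $\psi^{(\kappa-2)}$ is a step function with one jump. So $\psi$, and hence $v$, has at most $\kappa-1$ sign changes. If $p$ changed sign, then $v$ would have at least $\kappa$ sign changes, because $p,\dots,p^{(\kappa-2)}$ vanish at both ends. Since $p(\tau_k)=G^\omega_{kk}>0$, we conclude that $p\ge0$. This proves Hypothesis~\ref{hyp:pos}.

For Hypothesis~\ref{hyp:side}, note that $e\perp\mathcal V$, since $e^Tx$ is bounded below on $\mathcal P$. Let $p$ now denote the height of a nominal trajectory. Its stationarity condition has the above form with $\psi$ a polynomial of degree at most $\kappa-2$. So $v$ has at most $\kappa-2$ sign changes. If $p'$ changed sign, then $v$ would have at least $\kappa-1$. Thus $p$ is monotone and stays between its two end values, which proves the second claim. The last claim follows by separating the two convex sets. \qed
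\end{pf}

In the following two cases, Theorem~\ref{thm:exact}(b) holds wherever the obstacles are placed.
\begin{itemize}
\item \emph{One vertical circular cylinder in $\R^3$.} Let $g$ be vertical, and let the boundary derivatives be parallel to a vertical plane through the two endpoints. The distance from the axis to that plane is a valid margin.
\item \emph{Two balls in $\R^3$, or $d-1$ balls in $\R^d$.} Let $g=0$, and let the boundary derivatives be zero or parallel to the line through the two endpoints. If this line misses the convex hull of the centers, the margin is positive. Otherwise the line and the centers lie in a common hyperplane, and $h=0$ is valid.
\end{itemize}
Theorem~\ref{thm:main} applies in both cases, except in the degenerate configurations with $h=0$.

Hypothesis~\ref{hyp:pos} also holds for any per-axis linear system with a nonnegative impulse response and a free terminal state, if the $w_l$ are the controls. In that case $Q_\omega$ is diagonal and the vectors $a_j$ are nonnegative.

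\subsection{Sharpness}

In the first three examples, $d=2$, $N=1$, $p_j(y)=y$, and there are no bounds.

\emph{The rate.} Let $J(y)=\|y-he\|^2$, and let the keep-out zone be the disc of radius $R>h$ about the origin. If $z^{(k)}$ makes the angle $\theta_k\in(0,\pi/2)$ with $e$, then
\begin{gather*}
\theta_{k+1}=\theta_k-\arctan\big((h/R)\sin\theta_k\big),\\
J(z^{(k+1)})=(R-h\cos\theta_k)^2 .
\end{gather*}
Hence $\Delta_{k+1}/\Delta_k\to(1-h/R)^2$. As $h/R\to0$, the coefficient $2R/h$ in Theorem~\ref{thm:main} is therefore optimal up to a factor of four. Convergence here is only linear, so the superlinear rate stated by \cite{fast} cannot hold without further assumptions.

\emph{The fold.} Take two unit discs centered at $(0,\pm\frac12)$, and let $J(y)=\|y-(\frac12,0)\|^2$. Both hypotheses hold with $e=(1,0)$. Yet the corner $(-\frac{\sqrt3}2,0)$ is its own successor, and it costs more than the opposite corner. So the fold cannot be omitted.

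\emph{One-sidedness.} Take three unit discs whose centers are equally spaced on the circle of radius $\frac12$ about the origin, and let $J(y)=\|y\|^2$. The pair $y=0$, $W=\frac34$ is feasible for \eqref{eq:sdp}, with cost $\frac34$. For every $y$, some center $c$ has $c^Ty\ge\|y\|/4$. So every $y\in F$ satisfies $\|y\|^2\ge\frac34+\|y\|/2$, and the relaxation is not exact.

\emph{Positive response.} Let every $\phi_l$ be linear, with no bounds. Suppose that $a_1$ and $a_2$ are linearly independent, and that the $2\times2$ matrix $G=(G^\alpha_{jk})$ has $G_{12}<0$. Place unit balls at $p_j(y_\alpha)-he$ for $j=1,2$, and start from $y_\alpha$. The algorithm raises both positions by $1-h$ and then stalls. Its cost exceeds $J(y_\alpha)$ by
\begin{equation*}
(1-h)^2\,\frac{G_{11}+G_{22}-2G_{12}}{2\det G}.
\end{equation*}
Raising one position by $1+h$ and lowering the other by $1+h$ is also feasible, at the excess cost
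\begin{equation*}
(1+h)^2\,\frac{G_{11}+G_{22}+2G_{12}}{2\det G}.
\end{equation*}
This is smaller when $h$ is small. A single negative entry is thus enough to defeat Theorem~\ref{thm:main}.

\section{Conclusion}

When the vehicle has positive response and the cores of the obstacles lie on one side of the nominal motion, \textit{project-and-linearize} is a global optimization method. After one fold of the initial guess, it converges linearly to the unique optimum, and its stopping test bounds the remaining gap. The same conditions make the semidefinite relaxation lossless. For other obstacle layouts, the same iteration with one extra axis solves that relaxation.

These results do not cover every problem in \cite{mao17}. The dynamics here are linear, the fuel cost $\sum_i\|u_i\|$ is not convex in $\|u_i\|^2$, and the thrust pointing cone is not a norm bound. The two cylinders in their numerical example also lie on opposite sides of the chord. Whether a comparable guarantee holds for fuel costs, or within a fixed homotopy class when obstacles lie on both sides, is left open.

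\end{document}
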